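\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\begin{document}

\title{Near-Optimal Communication Bounds for Smooth Distributed Economic Dispatch with Kron's Losses on Arbitrary Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the distributed economic dispatch (ED) of a microgrid whose transmission loss is given by a full Kron matrix $B$. The $N$ intelligent control units (ICUs) exchange real numbers over a fixed connected undirected graph and may store any information about $B$ in advance. For algorithms with differentiable updates, we determine up to a polylogarithmic factor how many numbers the busiest link must carry, in the worst case over $B$, to follow a small change of the generation costs. The answer is a graph parameter $\chi$. It is the larger of the inverse edge expansion and the maximum of $N/(\sum_C|\partial C|^2)^{1/2}$ over all partitions of the ICUs into sets $C$ of at most $N/2$ nodes, where $|\partial C|$ counts the links leaving $C$. The lower bound allows nonlinear time-varying updates and unlimited memory. It holds for almost every $B$ at sufficiently high accuracy and, for large $N$, for some well-conditioned $B$ at accuracy $0.01$. On graphs of bounded degree, $\chi$ also gives the number of rounds and is at least of order $\sqrt N$, so none of these graphs improves on a square mesh by more than a polylogarithmic factor. Furthermore, we propose an ED algorithm with generation limits for both the grid-connected and the isolated mode, in which only the energy router knows the mode. If the degrees and the data are bounded and a positive clearing price exists, it reaches accuracy $\varepsilon$ within $O(\chi\log^3N\log^2(N/\varepsilon))$ rounds after the last mode switch.
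\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} Energy Internet joins microgrids to a distribution system through energy routers (ERs). Inside a microgrid, every bus has an intelligent control unit (ICU), which sets the output of a distributed generator (DG) and talks to a few other ICUs. The economic dispatch problem (EDP) asks for the cheapest outputs that cover the demand and the transmission loss. A main reason for solving it in a distributed way is that no unit should need a communication capacity that grows with the system.

For simple loss models, consensus algorithms solve the EDP with messages of fixed size. Zhang and Chow \cite{ZC} and Kar and Hug \cite{KH} drive the incremental costs to a common value. Binetti \emph{et al.} \cite{Bin} add an estimate of the power mismatch that includes the losses. Lee and Shim \cite{LS} treat losses that are sums of local terms. Chen and Li \cite{CL} cover the grid-connected and the isolated mode with two numbers per link and iteration, and the ICUs away from the ER need not know the mode. Their loss matrix is diagonal. In \cite[Remark 6]{CL} they observe that under Kron's formula $P^TBP$ each optimal output depends on the data of all buses, and they leave the distributed solution of this case open. One can always let every ICU follow all $N$ outputs. The question is how much of this communication is necessary, and how the answer depends on the communication network.

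The classical lower bounds for real-valued messages are rank bounds between two parties (Abelson \cite{Ab}, Luo and Tsitsiklis \cite{LT}). On a network they are applied to one cut at a time. Chandrasekaran \emph{et al.} \cite{CEG} study the relation between the ranks of a matrix across the cuts of a graph and its representations by messages on the edges. Segarra \emph{et al.} \cite{SMR} implement linear maps by graph filters. Bounds of another kind are known when the data travel uncoded and prescribed pairs of items must meet at a processor. Irony \emph{et al.} \cite{ITT} obtain them for conventional matrix multiplication. Closest to our result, Hu \emph{et al.} \cite{HKB} find the cost of a Cartesian product on a tree network, using a bound by a sum of squared bandwidths and a matching packing of squares. Such arguments do not apply to ED algorithms, whose messages are mixtures of the data of many buses.

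In this paper, we determine the communication cost of the EDP with Kron's losses on every fixed connected undirected graph, up to a polylogarithmic factor. The result concerns the worst case over $B$ and algorithms with differentiable updates, which may be designed with full knowledge of $B$. The cost is a parameter $\chi$ defined by cuts and by partitions, and cuts alone can underestimate it by a factor of order $\sqrt N$. For example, on a bounded-degree expander a total mismatch can be collected in $O(\log N)$ rounds, while dispatch with Kron's losses can require order $\sqrt{N/\log N}$ rounds. For the lower bound, we contract each set of a partition to one linear system and count the parameters that remain. The count is in the spirit of Valiant's argument for generic matrices \cite{Va}, and Warren's theorem \cite{Wa} makes it robust to errors. For the upper bound, we lay out the entries of $B$ along a hierarchical decomposition of the graph in the sense of R\"acke \cite{Ra,HHR}.

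We then include the generation limits and the two operation modes. Each step of the proposed algorithm uses one product with $B$ and solves an EDP with diagonal losses of the kind treated in \cite{CL}. If a positive clearing price exists, the error decreases geometrically from every initial dispatch, down to a level set by the precision of the price search. For bounded degrees and data, the number of rounds is within logarithmic factors of $\chi$.

Section II gives the graph-theoretic tools, the EDP and the class of algorithms. The lower and upper bounds are proved in Section III. The algorithm for both modes is analyzed in Section IV. Examples are worked out in Section V, and Section VI concludes.

\emph{Notation}: $I_N$ is the identity matrix and $1_N$ the all-one vector; $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ the Frobenius norm; $A[S,T]$ is the submatrix with rows in $S$ and columns in $T$; $C^c$ is the complement of $C$. Logarithms have base $2$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

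\section{Problem Formulation and Preliminaries}

\subsection{Graph Theory}

The ICUs are the nodes of a connected simple undirected graph $\mathcal G$ on $\mathcal V=\{1,\dots,N\}$, $N\ge3$, with maximum degree $\Delta$. The ER is attached to one ICU and is counted as a part of it. In one \emph{round}, each ICU may send one real number to each neighbor. The \emph{traffic} of a procedure is the largest total number of reals sent over one link in one direction. It is at most the number of rounds.

For $C\subset\mathcal V$, let $\partial C$ be the set of links with exactly one end in $C$. Call $C$ \emph{small} if $1\le|C|\le N/2$. Define
\begin{equation}\label{chi}
\chi_1=\max_{C\ \mathrm{small}}\frac{|C|}{|\partial C|},\qquad
\chi_2=\max_{\mathcal P}\frac{N}{\big(\sum_{C\in\mathcal P}|\partial C|^2\big)^{1/2}},\qquad
\chi=\max\{\chi_1,\chi_2\},
\end{equation}
where $\mathcal P$ runs over the partitions of $\mathcal V$ into small sets. Thus $1/\chi_1$ is the edge expansion, and $\chi\le N$. Taking single nodes gives
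\begin{equation}\label{sqrtN}
\chi_1\ge1/\Delta,\qquad \chi_2\ge\sqrt N/\Delta .
\end{equation}
A small ball grows by a factor of at least $1+1/(\Delta\chi_1)$ when its radius increases by one. Hence the diameter of $\mathcal G$ is $O(\Delta\chi_1\log N)$.

The following lemma collects known results on routing. A set \emph{separates} a pair of nodes if it contains exactly one of them.

\begin{lemma}\label{route}
There are an ordering of $\mathcal V$ and a rooted tree with leaf set $\mathcal V$ with the following properties. The sets of leaves below the non-root vertices, called \emph{clusters}, are small and are intervals of the ordering. Let $t\ge1$, and take any list of sender--receiver pairs of which each cluster $C$ separates at most $t|\partial C|$. Then one number can be delivered for every pair, with traffic $O(t\log^3N)$ and within $O(t\log^3N+\Delta\chi_1\log N)$ rounds.
\end{lemma}

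\emph{Proof}: Harrelson \emph{et al.} \cite{HHR} construct a tree with leaf set $\mathcal V$ such that any demands that load each cut $(C,C^c)$ defined by a tree edge by at most $t|\partial C|$ have a fractional routing in $\mathcal G$ with congestion $O(t\log^2N\log\log N)$. Root this tree at a vertex whose removal leaves at most $N/2$ leaves in each component. This does not change the cuts. Order the leaves by a depth-first search.

By the shortening lemma of Kolman and Scheideler \cite{KS}, any fractional routing can be replaced by one with at most twice the congestion and with paths of length $O(\Delta\chi_1\log N)$. Randomized rounding \cite{RT} selects one path for each pair, and increases the congestion by at most a constant factor and an additive $O(\log N)$. Finally, packets on simple paths with congestion $c$ and length at most $d$ can be scheduled in $O(c+d)$ rounds \cite{LMR}. \hfill$\blacksquare$

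\subsection{Economic Dispatch}

We use the model of \cite[Remark 6]{CL}. The $i$th DG has the output $P_i\in[\underline P_i,\overline P_i]$, and $\Omega$ is the product of these intervals. With loads $P_{Di}$, the generation cost and the power mismatch are
\[
F(P)=\sum_{i=1}^N\Big[\frac{(P_i-\alpha_i)^2}{2\beta_i}+\gamma_i\Big],\qquad
\psi(P)=\sum_{i=1}^NP_{Di}+P^TBP-\sum_{i=1}^NP_i ,
\]
where $\beta_i>0$ and $B$ is symmetric and positive semidefinite. In the grid-connected mode, the power $P_{MG}=\psi(P)$ is bought at a price $\lambda_0>0$, and the EDP is to minimize $F+\lambda_0\psi$ on $\Omega$. In the isolated mode, it is to minimize $F$ on $\Omega$ subject to $\psi=0$.

\begin{assumption}\label{price}
In the isolated mode there is a clearing price $\lambda^*>0$, that is, the minimizer of $F+\lambda^*\psi$ on $\Omega$ satisfies $\psi=0$.
\end{assumption}

In the grid-connected mode we put $\lambda^*=\lambda_0$. In both modes, the minimizer $P^*$ of the strictly convex function $F+\lambda^*\psi$ on $\Omega$ is then the unique optimal dispatch.

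\begin{remark}
Assumption \ref{price} holds if $\alpha_i\le0\le\underline P_i$ for all $i$, $\psi(\underline P)>0$, and $\psi$ is negative somewhere in $\Omega$. Indeed, the minimizer of $F+\lambda\psi$ is continuous in $\lambda\ge0$, equals $\underline P$ at $\lambda=0$, and has negative mismatch for large $\lambda$.
\end{remark}

The private datum of ICU $i$ is its cost coefficient $z_i=\alpha_i/\beta_i$. Fix nominal data with $z=z^0$ and optimum $P^0$. Call them \emph{regular} if $P^0$ is an interior point of $\Omega$, $v=1_N-2BP^0\ne0$, and Assumption \ref{price} holds when the mode is isolated. Put
\begin{equation}\label{M}
M=\big(\mathrm{diag}(1/\beta_1,\dots,1/\beta_N)+2\lambda^*B\big)^{-1}.
\end{equation}
Differentiating $\nabla F+\lambda\nabla\psi=0$ gives $M^{-1}dP=dz+v\,d\lambda$. In the grid-connected mode $d\lambda=0$, and in the isolated mode $v^TdP=0$. By the implicit function theorem, $P^*(z)$ is smooth near $z^0$, and
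\begin{equation}\label{sens}
\frac{\partial P^*}{\partial z}(z^0)=
\begin{cases}
M, & \text{grid-connected mode},\\[2pt]
M-Mvv^TM/(v^TMv), & \text{isolated mode}.
\end{cases}
\end{equation}
Regular data exist for all $B$, $\beta$ and $\lambda^*>0$. Take a small positive $P^0$ strictly inside the limits, $z^0=M^{-1}P^0-\lambda^*1_N$, and loads with $\psi(P^0)=0$.

\subsection{Distributed Algorithms}

An \emph{algorithm} runs for finitely many rounds, according to a schedule that does not depend on $z$ near $z^0$. Each number sent by ICU $i$, and its final output $P_i(z)$, is a function of $z_i$ and of all numbers that it has received earlier. These functions may differ between ICUs and between rounds. They may depend in any way on $\mathcal G$, $B$, the mode and all nominal data, including $z^0$. The algorithm is \emph{smooth} if they are differentiable at the arguments that occur for $z=z^0$. It is \emph{$\theta$-accurate} if
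\begin{equation}\label{acc}
\|P(z)-P^*(z)\|\le\theta\|z-z^0\|\quad\text{for all $z$ near $z^0$}.
\end{equation}
In other words, the microgrid starts at the optimum, the costs change slightly, and the ICUs must follow the change.

\begin{remark}
A consensus iteration such as that of \cite{CL}, started at its equilibrium with no generation limit active, is smooth. If it sends $d$ numbers per link in each of $T$ iterations, its traffic is $dT$. The model also admits momentum, time-varying gains and unlimited local computation. Some regularity is needed, since the digits of many numbers can be interleaved in one real number. Quantized algorithms are not covered.
\end{remark}

\section{Communication Cost of Distributed Economic Dispatch}

Firstly, we describe the responses that a given traffic can produce. Let $\mathcal A_n$ be the set of Jacobians $\partial P/\partial z$ at $z^0$ of all smooth algorithms on $\mathcal G$ with traffic at most $n$. By the chain rule, it is the set of matrices computed by linear algorithms with this traffic. So it depends only on $\mathcal G$ and $n$.

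\begin{lemma}\label{struct}
Let $A\in\mathcal A_n$.

(a) For every $C\subset\mathcal V$, $\operatorname{rank}A[C,C^c]\le n|\partial C|$.

(b) Let $\mathcal P$ be a partition of $\mathcal V$, and put
\begin{equation}\label{nu}
m=n\sum_{C\in\mathcal P}|\partial C|,\qquad
\nu=\sum_{C\in\mathcal P}\big(n^2|\partial C|^2+2n|\partial C|\,|C|\big).
\end{equation}
There are polynomials $f_{ij}$ of degree at most $m+1$ in $\nu$ variables, depending only on $\mathcal G$, $\mathcal P$ and $n$, and a point $\xi\in\mathbb R^\nu$, such that $A_{ij}=f_{ij}(\xi)$ whenever $i$ and $j$ lie in different sets of $\mathcal P$.

(c) For all $a,b\in\mathbb R^N$, $A+ab^T\in\mathcal A_{n+1}$.
\end{lemma}

\emph{Proof}: Take a linear algorithm that computes $Az$. By induction on the round, every number sent or output by an ICU of a set $C$ is a linear combination of the $z_j$, $j\in C$, and of the numbers that have entered $C$ earlier. At most $n|\partial C|$ numbers enter $C$, which gives (a).

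For (b), add zero messages so that each link between different sets carries exactly $n$ numbers in each direction. Collect these numbers in $w\in\mathbb R^m$, indexed by link, direction and serial number. By the first paragraph,
\[
w=Kw+Ez,\qquad Az=Hw+H_0z .
\]
Here $K_{ab}$ can be nonzero only if message $b$ enters the set that message $a$ leaves, $E_{aj}$ only if $a$ leaves the set containing $j$, and $H_{ib}$ only if $b$ enters the set containing $i$. The matrix $H_0$ is block diagonal with respect to $\mathcal P$. The permitted entries of $K$, $E$ and $H$ number $\nu$, and their positions do not depend on the schedule. Let $\xi$ list their values. A message depends only on earlier ones, so $K^m=0$, and
\[
A=H_0+H(I_m+K+\dots+K^{m-1})E .
\]
This gives (b). For (c), sum the numbers $b_jz_j$ along a spanning tree and broadcast the result. \hfill$\blacksquare$

For the traffic needed by a smooth algorithm, we have the following theorem.

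\begin{theorem}\label{lower}
Fix $\mathcal G$, $\beta_1,\dots,\beta_N$ and $\lambda^*>0$. The following statements hold in either mode and for all regular nominal data with price $\lambda^*$.

(i) For Lebesgue-almost every positive definite $B$, there is $\theta>0$ such that every smooth $\theta$-accurate algorithm has traffic at least $\chi/4-1$.

(ii) Let $\beta_i=1$ for all $i$, and let $N\ge N_0$, an absolute constant. There is $B$ with $\frac13I_N\preceq2\lambda^*B\preceq3I_N$ such that every smooth $0.01$-accurate algorithm has traffic at least
\[
\frac{\chi}{50\sqrt{\log N}}-1 .
\]
The same bounds hold for the number of rounds. By (\ref{sqrtN}), this means that every graph of bounded degree needs order $\sqrt{N/\log N}$ rounds for some well-conditioned loss matrix.
\end{theorem}

\emph{Proof}: By (\ref{acc}), the Jacobian of a smooth $\theta$-accurate algorithm is within $\theta$ of the matrix (\ref{sens}). So by Lemma \ref{struct}(c), if such an algorithm has traffic at most $n-1$, then
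\begin{equation}\label{close}
\|A-M\|\le\theta\quad\text{for some }A\in\mathcal A_n .
\end{equation}
It suffices to rule out (\ref{close}) for a suitable $n$. We will use that, for a partition $\mathcal P$ into small sets, the number $r$ of pairs $i<j$ lying in different sets satisfies
\begin{equation}\label{r}
r=\frac12\Big(N^2-\sum_{C\in\mathcal P}|C|^2\Big)\ge\frac{N^2}4 .
\end{equation}

(i) Let $n$ be the largest integer smaller than $\chi/4$. We find a polynomial $q$ in the matrix entries that vanishes on $\mathcal A_n$ but not on all symmetric matrices.

If $n|\partial C|<|C|$ for some small $C$, then by Lemma \ref{struct}(a) we can take any minor of order $|C|$ of the block $[C,C^c]$.

Otherwise $\chi_1\le n<\chi$, so $\chi=\chi_2$. Let $\mathcal P$ attain $\chi_2$. From $|C|\le n|\partial C|$, (\ref{nu}) and (\ref{r}), we get
\[
\nu\le3n^2\sum_{C\in\mathcal P}|\partial C|^2=\frac{3n^2N^2}{\chi^2}<\frac{3N^2}{16}<r .
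\]
Hence the $r$ polynomials $f_{ij}$, $i<j$, of Lemma \ref{struct}(b) are algebraically dependent. Let $q$ be a nonzero relation among them.

The map $B\mapsto M$ in (\ref{M}) is a diffeomorphism between open sets of symmetric matrices. So $q(M)\ne0$ for almost every $B$. Then $M$ has positive distance from the closed set $\{q=0\}\supset\mathcal A_n$, and (\ref{close}) fails for every smaller $\theta$.

(ii) Let $n=\lfloor\chi/(50\sqrt{\log N})\rfloor$ and $\theta=0.01$. Let $\Sigma$ be a random symmetric matrix with zero diagonal and independent uniform signs above it, and put
\[
M=\frac12I_N+\frac{\Sigma}{12\sqrt N}.
\]
By \cite{FK}, $\|\Sigma\|/\sqrt N\to2$ in probability. So for $N\ge N_0$, the event $\|\Sigma\|\le3\sqrt N$ has probability at least $1/2$. On this event $\frac14I_N\preceq M\preceq\frac34I_N$. Hence $M$ is the matrix (\ref{M}) for $2\lambda^*B=M^{-1}-I_N$, which obeys the stated bounds. We show that (\ref{close}) fails for some $\Sigma$ in this event.

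Suppose first that $20n|\partial C|<|C|$ for some small $C$. The block $M[C,C^c]$ has norm at most $1/4$, and its squared Frobenius norm is $|C|\,|C^c|/(144N)\ge|C|/288$. If (\ref{close}) holds, then by Lemma \ref{struct}(a) fewer than $|C|/20$ of its $|C|$ singular values exceed $0.01$. This leads to
\[
\frac{|C|}{288}\le\frac{|C|}{320}+\frac{|C|}{10^4},
\]
which is false.

Suppose now that $|C|\le20n|\partial C|$ for all small $C$. Then $n\ge1$ and $\chi_1\le20n<\chi$, so $\chi=\chi_2$. For a partition attaining $\chi_2$, we have
\[
\nu\le\frac{41n^2N^2}{\chi^2}\le\frac{41N^2}{2500\log N}\le r,\qquad m+1\le N^3 .
\]
By Warren's theorem \cite{Wa}, in the form given in \cite{Al}, $r$ real polynomials of degree at most $d$ in $\nu\le r$ variables have at most $(8edr/\nu)^\nu$ sign patterns in $\{-1,0,1\}^r$. Thus, for $N\ge22$, the matrices in $\mathcal A_n$ have at most
\[
(8eN^5)^\nu\le N^{6\nu}\le2^{N^2/10}
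\]
sign patterns on the $r$ pairs counted in (\ref{r}).

If (\ref{close}) holds, then $\|A-M\|_F^2\le10^{-4}N$. Each pair on which the sign of $A_{ij}$ differs from $\Sigma_{ij}$ contributes at least $1/(144N)$ to this sum. So there are at most $0.0144N^2\le0.06r$ such pairs. The binary entropy of $0.06$ is less than $1/3$, so a given pattern is this close to at most $2^{r/3}$ of the $2^r$ sign vectors. Therefore (\ref{close}) has probability at most
\[
2^{N^2/10-2r/3}\le2^{-N^2/15}<\frac12 .
\]
Hence some $\Sigma$ with $\|\Sigma\|\le3\sqrt N$ violates (\ref{close}). \hfill$\blacksquare$

\begin{remark}
For a resistive network at nominal voltage, $B$ is the inverse of the grounded conductance Laplacian. If all pairs of buses are coupled, as can happen after passive buses are eliminated, these matrices fill an open set. Part (i) applies to almost all of them. The matrices in part (ii) are not claimed to come from resistive networks, but their size is realistic: in the test system of \cite{CL}, $2\lambda_0\beta_iB_{ii}$ lies between $1.6$ and $3.4$.
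\end{remark}

Next, we design a procedure that attains the bound. It multiplies a vector $x$, whose entry $x_i$ is held by ICU $i$, by a matrix $W$ stored in the network in advance. It has three parts.

In the first part, which is done off-line, the positions of $W$ are assigned to the ICUs. Let $t=2\lceil\chi\rceil$. On the tree of Lemma \ref{route}, define $f(C)=t^2|\partial C|^2$ at the leaves and
\begin{equation}\label{f}
f(C)=\min\Big\{t^2|\partial C|^2,\ \sum_{C'\text{ child of }C}f(C')\Big\}
\end{equation}
at the other clusters. Let $N'$ be the power of two in $[N,2N)$, and pad $W$ with zeros to size $N'\times N'$. Unfolding (\ref{f}) shows that the sum of $f$ over the children of the root is $t^2\sum_{C\in\mathcal P}|\partial C|^2$ for some partition $\mathcal P$ into clusters. By (\ref{chi}), this is at least $4N^2\ge N'^2$. So $N'^2$ can be split from the root downwards, giving at most $f(C)$ to each cluster $C$. We obtain integers $q_i\ge0$ with
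\begin{equation}\label{q}
\sum_{i=1}^Nq_i=N'^2,\qquad \sum_{i\in C}q_i\le t^2|\partial C|^2\quad\text{for every cluster }C .
\end{equation}
List the positions of $W$ by visiting its four quadrants one after another, recursively, as in cache-oblivious algorithms \cite{FLPR}. In the order of Lemma \ref{route}, each ICU $i$ takes the next $q_i$ positions and stores their entries. For $j\le N$, let the \emph{group} $\Gamma_j$ consist of ICU $j$ and all ICUs that have a position in row $j$ or column $j$.

In the second part, each group computes a sum to which ICU $j$ contributes $x_j$ and the other members of $\Gamma_j$ contribute zero. To this end, number the members $0,1,2,\dots$ in the order of Lemma \ref{route}. In phase $s=1,\dots,\lceil\log N\rceil$, member $a2^s+2^{s-1}$ sends its partial sum to member $a2^s$, for all $a$ for which both exist. The total is then returned along the same pairs in reverse order. All groups work in parallel.

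In the third part, each ICU forms the products $W_{ij}x_j$ for its positions and adds those in the same row. The groups compute sums once more, each member of $\Gamma_i$ contributing its subtotal for row $i$.

\begin{theorem}\label{upper}
For every $W\in\mathbb R^{N\times N}$, this procedure gives $(Wx)_i$ to ICU $i$, $i=1,\dots,N$, with traffic $O(\lceil\chi\rceil\log^4N)$ and within
\[
O\big(\lceil\chi\rceil\log^4N+\Delta\chi_1\log^2N\big)
\]
rounds. In either mode and for all regular nominal data, there is a smooth algorithm with the same costs that is $\theta$-accurate for every $\theta>0$. This means that Theorem \ref{lower} is tight up to polylogarithmic factors, for the traffic on all graphs and for the number of rounds on graphs of bounded degree.
\end{theorem}

\emph{Proof}: After the second part, every ICU with a position in column $j$ knows $x_j$. So the total of $\Gamma_i$ in the third part is $(Wx)_i$, and ICU $i$ receives it.

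A cluster $C$ is an interval of the ordering, so its positions form one segment of the list, of some length $q$. If $q\ge1$, let $s\ge0$ be the least integer with $4^s\ge q$. The aligned $2^s\times2^s$ blocks of $W$ are consecutive segments of length $4^s$, so the segment of $C$ meets at most two of them. It therefore involves at most $4\cdot2^s\le8\sqrt q$ row and column indices. By (\ref{q}) and $|C|\le\chi_1|\partial C|$, the number of groups that meet $C$ is at most
\[
8t|\partial C|+|C|\le9t|\partial C| .
\]
In one phase, the pairs of a group span disjoint intervals of the ordering. So $C$ separates at most two of them, and none if the group does not meet $C$. Hence $C$ separates at most $18t|\partial C|$ pairs in each phase. Applying Lemma \ref{route} to each of the $4\lceil\log N\rceil$ phases gives the costs.

Finally, let $W$ be the matrix (\ref{sens}), let $x=z-z^0$, and output $P^0+Wx$. The error is $o(\|z-z^0\|)$. \hfill$\blacksquare$

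The last algorithm is local in $z$ and uses the mode. In the next section, we remove both restrictions.

\section{Distributed Economic Dispatch in Isolated and Grid-Connected Modes}

We now allow active generation limits, an arbitrary initial dispatch $P(0)\in\Omega$, and mode switches. The entries of $B$ are stored as in Theorem \ref{upper}. Choose numbers $b_i$ with
\[
D=\mathrm{diag}(b_1,\dots,b_N)\succeq B,
\]
for example $b_i=\|B\|$. Time is divided into frames $k=0,1,\dots$, each with three parts.

In the first part, ICU $i$ obtains $u_i(k)=(BP(k))_i$ by Theorem \ref{upper}. It forms the local mismatch function
\begin{equation}\label{local}
\psi_{ik}(x_i)=P_{Di}-x_i+u_i(k)\big(2x_i-P_i(k)\big)+b_i\big(x_i-P_i(k)\big)^2
\end{equation}
and its response to a price $\lambda\ge0$,
\begin{equation}\label{resp}
\Phi_{ik}(\lambda)=\Pi_i\left[\frac{\alpha_i+\beta_i\lambda\big(1-2u_i(k)+2b_iP_i(k)\big)}{1+2b_i\beta_i\lambda}\right],
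\end{equation}
where $\Pi_i$ is the projection onto $[\underline P_i,\overline P_i]$.

In the second part, the ER searches for a price. It starts from the interval $\Lambda=\{\lambda_0\}$ if the microgrid is grid-connected at the start of the frame, and from $\Lambda=[0,\overline\lambda]$ otherwise. It repeats the following step $s\ge1$ times. It broadcasts the midpoint $\lambda$ of its current interval along a shortest-path tree, and collects $\sum_i\psi_{ik}(\Phi_{ik}(\lambda))$ along the same tree. It keeps the upper half of the interval if this sum is positive, and the lower half otherwise.

In the third part, each ICU uses the last broadcast price $\lambda(k)$ to set
\begin{equation}\label{update}
P_i(k+1)=\Phi_{ik}(\lambda(k)).
\end{equation}

\begin{remark}
The ICUs perform the same operations in both modes. If $B$ is diagonal and $D=B$, then (\ref{resp}) is the response used in \cite{CL}. Replacing a constraint by a quadratic upper bound at the current point is the idea of the moving balls method of Auslender \emph{et al.} \cite{AST}, and the convergence argument below is the standard one for such majorization methods.
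\end{remark}

\begin{assumption}\label{cap}
The price cap $\overline\lambda$ of the ER satisfies $\overline\lambda\ge\lambda^*$ in both modes.
\end{assumption}

Denote $\overline\beta=\max_i\beta_i$ and $\kappa=2\overline\lambda\,\overline\beta\,\|D-B\|$. Write $\psi_k(x)=\sum_i\psi_{ik}(x_i)$ and $\Phi_k=[\Phi_{1k},\dots,\Phi_{Nk}]^T$. Let $L$ bound $\|\nabla\psi_k(x)\|$ for all $x,P(k)\in\Omega$, and put $L'=\max_\Omega\|\nabla F\|+\overline\lambda L$.

\begin{theorem}\label{both}
Let Assumptions \ref{price} and \ref{cap} hold. Suppose that frames $k_0,\dots,k-1$ start in the same mode, with optimal dispatch $P^*$. Then, whatever the earlier switches were, the algorithm (\ref{local})--(\ref{update}) satisfies
\begin{equation}\label{rate}
\|P(k)-P^*\|^2\le2\overline\beta L'\Big[\Big(\frac{\kappa}{1+\kappa}\Big)^{k-k_0}\operatorname{diam}\Omega+(1+\kappa)\overline\beta L\overline\lambda\,2^{-s}\Big].
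\end{equation}
The second term is absent in the grid-connected mode.

Suppose also that $\Delta$, $\overline\lambda$ and all $|\alpha_i|$, $\beta_i$, $1/\beta_i$, $b_i$, $|\underline P_i|$, $|\overline P_i|$ are bounded by a constant. Then for $0<\varepsilon<1$ and a suitable $s=O(\log(N/\varepsilon))$, we have $\|P(k)-P^*\|\le\varepsilon$ from
\[
O\big(\chi\log^3N\,\log^2(N/\varepsilon)\big)
\]
rounds after the last switch onwards. The implied constants depend only on that bound.
\end{theorem}

\emph{Proof}: Let $\varphi(y)=\max_{\lambda\in\Lambda}\lambda y$. This function is convex, nondecreasing and $\overline\lambda$-Lipschitz. Put $J=F+\varphi\circ\psi$ and $J_k=F+\varphi\circ\psi_k$. Both are $(1/\overline\beta)$-strongly convex. Both are $L'$-Lipschitz on $\Omega$, since $\nabla\psi(x)=\nabla\psi_k(x)$ when $P(k)=x$.

In either mode $J\ge F+\lambda^*\psi$, with equality at $P^*$. Hence
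\begin{equation}\label{gap}
e(k):=J(P(k))-J(P^*)\ge\frac{\|P(k)-P^*\|^2}{2\overline\beta}.
\end{equation}
Summing (\ref{local}) gives $\psi_k(x)=\psi(x)+(x-P(k))^T(D-B)(x-P(k))$, so that
\begin{equation}\label{major}
J(x)\le J_k(x)\le J(x)+\frac{\kappa}{2\overline\beta}\|x-P(k)\|^2 .
\end{equation}

We first show that $P(k+1)$ nearly minimizes $J_k$. By (\ref{resp}), $\Phi_k(\lambda)$ is the unique minimizer of $F+\lambda\psi_k$ on $\Omega$. The minimum value $d_k(\lambda)$ is concave in $\lambda$, with derivative $\psi_k(\Phi_k(\lambda))$. So the interval of the ER always contains a maximizer of $d_k$ on $\Lambda$, and there is a maximizer $\hat\lambda$ with $|\lambda(k)-\hat\lambda|\le2^{-s}\overline\lambda$. In the grid-connected mode $\lambda(k)=\hat\lambda$.

Let $\hat x=\Phi_k(\hat\lambda)$. The optimality of $\hat\lambda$ gives $\varphi(\psi_k(\hat x))=\hat\lambda\psi_k(\hat x)$. Thus $J_k(\hat x)=d_k(\hat\lambda)\le J_k(x)$ for all $x\in\Omega$. Adding the variational inequalities for $\Phi_k(\lambda)$ and $\hat x$, and using the convexity of $\psi_k$, we get $\|\Phi_k(\lambda)-\hat x\|\le\overline\beta L|\lambda-\hat\lambda|$. Therefore
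\begin{equation}\label{inexact}
J_k(P(k+1))\le\min_\Omega J_k+\delta,\qquad \delta=L'\overline\beta L\overline\lambda\,2^{-s},
\end{equation}
and $\delta$ can be replaced by zero in the grid-connected mode.

Now take $x=P(k)+\tau(P^*-P(k))$ with $\tau=1/(1+\kappa)$. From (\ref{major}) and the strong convexity of $J$,
\[
J_k(x)\le J(P(k))-\tau e(k)+\frac{\kappa\tau^2-\tau(1-\tau)}{2\overline\beta}\|P(k)-P^*\|^2=J(P(k))-\tau e(k).
\]
Combining this with (\ref{major}) and (\ref{inexact}) gives $e(k+1)\le(1-\tau)e(k)+\delta$. Since $P(k_0)\in\Omega$, we have $e(k_0)\le L'\operatorname{diam}\Omega$. Iterating and using (\ref{gap}) proves (\ref{rate}).

For bounded data, $\kappa=O(1)$, while $L$, $L'$ and $\operatorname{diam}\Omega$ are $O(\sqrt N)$. So both $s$ and $k-k_0$ can be taken to be $O(\log(N/\varepsilon))$. By Theorem \ref{upper} and the bound on the diameter of $\mathcal G$, a frame takes $O(\chi\log^4N+s\chi\log N)$ rounds. \hfill$\blacksquare$

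\section{Examples}

In this section, we evaluate $\chi$ for several communication topologies, and then show how the answer changes when the electrical network is radial.

\subsection{Communication topologies}

Table \ref{tab} compares the cut bound $\chi_1$ with $\chi$.

\begin{table}[h]
\renewcommand{\arraystretch}{1.3}
\caption{Orders of magnitude of the graph parameters}
\label{tab}
\centering
\begin{tabular}{|l|c|c|}
\hline
Communication graph & $\chi_1$ & $\chi$\\
\hline
Path or ring & $N$ & $N$\\
Mesh with equal sides, of fixed dimension $d\ge2$ & $N^{1/d}$ & $\sqrt N$\\
Expander of bounded degree & $1$ & $\sqrt N$\\
Evenly subdivided cubic expander with $r$ junctions & $N/r$ & $N/\sqrt r$\\
Star & $1$ & $1$\\
\hline
\end{tabular}
\end{table}

For a path or a ring, take half of the nodes as $C$ and use $\chi\le N$. In a mesh, small sets satisfy $|\partial C|\ge c|C|^{1-1/d}$ for some $c>0$ \cite{BL}, and half of the mesh attains this order. In an expander they satisfy $|\partial C|\ge c|C|$. In both cases $\sum_C|\partial C|^2\ge c^2N$, so (\ref{sqrtN}) is tight. In a star, a small set containing the center has at least $N/2$ boundary links, so $\chi_1=1$ and $\chi_2\le2$.

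For the remaining row, replace each link of a cubic expander on $r$ nodes by a path with $\ell\ge1$ interior nodes, so that $\ell=\Theta(N/r)$. If a small set $C$ contains $a$ junctions, then $|\partial C|\ge c\min\{a,r-a\}$. Every path that meets both $C$ and $C^c$ contains a link of $\partial C$. Hence
\[
|C|=O\big(\ell(a+|\partial C|)\big),\qquad |C|\le|C^c|=O\big(\ell(r-a+|\partial C|)\big),
\]
and so $\chi_1=O(\ell)$. The interior of one path attains this order. It follows that $\sum_C|\partial C|^2\ge\sum_C|\partial C|\ge N/\chi_1=\Omega(r)$ for every partition into small sets. Cutting every path in the middle gives a partition with $\sum_C|\partial C|^2=9r$. Thus $\chi=\Theta(N/\sqrt r)$.

For $r=\Theta(\sqrt N)$, this graph has bounded degree, the expansion of a square mesh and, up to a logarithm, its diameter. Yet $\chi$ is of order $N^{3/4}$, against $N^{1/2}$ for the mesh. So the partitions in (\ref{chi}) cannot be replaced by these three quantities. The table also shows that, in the worst case over $B$, a square mesh is as good as any graph of bounded degree up to logarithmic factors. The star does better because its center acts as a central controller.

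\subsection{Radial electrical networks}

Suppose that the $N$ buses and the bus of the ER form an electrical tree, which need not be related to $\mathcal G$. Let $R_i$ be the resistance of the line from bus $i$ towards the ER. Call $B$ \emph{radial} if $B_{ij}$ is the total resistance of the lines common to the paths from $i$ and from $j$ to the ER. For such matrices, $\chi_1$ takes the place of $\chi$.

\begin{proposition}
If $B$ is radial, then $BP$ can be computed with the costs in Theorem \ref{upper}, and the round bound of Theorem \ref{both} holds, with $\chi_1$ in place of $\chi$. Conversely, for every $\mathcal G$ there is a radial $B$ such that, in the grid-connected mode with $\beta_i=1$ and regular data, every smooth $\theta$-accurate algorithm with $\theta<1/5$ has traffic at least $\chi_1$.
\end{proposition}

\emph{Proof}: We use the Euler tour technique \cite{TV}. A depth-first tour of the electrical tree gives a list of $2N$ slots, one for entering and one for leaving each bus. Both are held by the ICU of that bus. Put $P_i$ in the entry slot of $i$ and zero in its exit slot. From the prefix sums at its two slots, ICU $i$ finds the total output $y_i$ of its subtree. Then put $R_iy_i$ in the entry slot and $-R_iy_i$ in the exit slot. The new prefix sum at the entry slot of $i$ is $(BP)_i$.

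Prefix sums take $\lceil\log(2N)\rceil$ doubling phases, in each of which an ICU belongs to at most four pairs. A cluster $C$ thus separates at most $4|C|\le4\chi_1|\partial C|$ pairs, and Lemma \ref{route} applies. The rest of the proof of Theorem \ref{both} is unchanged.

For the converse, let $C$ attain $\chi_1$. Pair each bus of $C$ with its own bus of $C^c$, and let each pair form a two-bus feeder. Connect the other buses directly to the ER, and take $2\lambda_0R_i=1$ for all $i$. On each feeder, $M$ is the inverse of $\left[\begin{smallmatrix}2&1\\1&3\end{smallmatrix}\right]$. So $M[C,C^c]$ has $|C|$ singular values equal to $1/5$. By Lemma \ref{struct}(a), the traffic $n$ must satisfy $n|\partial C|\ge|C|$. \hfill$\blacksquare$

\section{Conclusion}

The communication needed for distributed ED with Kron's losses has been characterized on every fixed connected undirected graph, up to polylogarithmic factors, for smooth algorithms and in the worst case over the loss matrix. It is governed by the cuts of the graph and by the sums of squared boundaries of its partitions. Because of the partitions, even the best connected networks of bounded degree need about $\sqrt N$ rounds. An algorithm with generation limits has also been given for both operation modes. For bounded degrees and data, and with a positive clearing price, it uses $\chi$ rounds up to logarithmic factors, and only the ER needs to know the mode.

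Several questions remain. The lower bound uses differentiability, and we do not know its counterpart for quantized messages. The upper bound assumes ideal synchronous links, a schedule computed off-line, and a one-time distribution of $B$ whose cost is not counted. For graphs of large degree, the traffic is determined but the number of rounds is not. Finally, meshed electrical networks with few lines lie between the radial and the generic case, and their communication cost is not settled here.

\begin{thebibliography}{99}
\bibitem{ZC} Z. Zhang and M.-Y. Chow, ``Convergence analysis of the incremental cost consensus algorithm under different communication network topologies in a smart grid,'' \emph{IEEE Trans. Power Syst.}, vol. 27, 2012.
\bibitem{KH} S. Kar and G. Hug, ``Distributed robust economic dispatch in power systems: A consensus + innovations approach,'' in \emph{Proc. IEEE PES General Meeting}, 2012.
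\bibitem{Bin} G. Binetti, A. Davoudi, F. L. Lewis, D. Naso, and B. Turchiano, ``Distributed consensus-based economic dispatch with transmission losses,'' \emph{IEEE Trans. Power Syst.}, vol. 29, 2014.
\bibitem{LS} S. Lee and H. Shim, ``Distributed algorithm for economic dispatch problem with separable losses,'' arXiv:1904.13145, 2019.
\bibitem{CL} W. Chen and T. Li, ``Distributed economic dispatch for Energy Internet based on multi-agent consensus control,'' arXiv:1812.09460, 2018.
\bibitem{Ab} H. Abelson, ``Lower bounds on information transfer in distributed computations,'' \emph{J. ACM}, vol. 27, 1980.
\bibitem{LT} Z.-Q. Luo and J. N. Tsitsiklis, ``On the communication complexity of distributed algebraic computation,'' \emph{J. ACM}, vol. 40, 1993.
\bibitem{CEG} S. Chandrasekaran, E. N. Epperly, and N. Govindarajan, ``Graph-induced rank structures and their representations,'' arXiv preprint, 2019.
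\bibitem{SMR} S. Segarra, A. G. Marques, and A. Ribeiro, ``Optimal graph-filter design and applications to distributed linear network operators,'' \emph{IEEE Trans. Signal Process.}, vol. 65, 2017.
\bibitem{ITT} D. Irony, S. Toledo, and A. Tiskin, ``Communication lower bounds for distributed-memory matrix multiplication,'' \emph{J. Parallel Distrib. Comput.}, vol. 64, 2004.
\bibitem{HKB} X. Hu, P. Koutris, and S. Blanas, ``Algorithms for a topology-aware massively parallel computation model,'' in \emph{Proc. ACM PODS}, 2021.
\bibitem{Va} L. G. Valiant, ``Graph-theoretic arguments in low-level complexity,'' in \emph{Proc. MFCS}, 1977.
\bibitem{Wa} H. E. Warren, ``Lower bounds for approximation by nonlinear manifolds,'' \emph{Trans. Amer. Math. Soc.}, vol. 133, 1968.
\bibitem{Ra} H. R\"acke, ``Minimizing congestion in general networks,'' in \emph{Proc. IEEE FOCS}, 2002.
\bibitem{HHR} C. Harrelson, K. Hildrum, and S. Rao, ``A polynomial-time tree decomposition to minimize congestion,'' in \emph{Proc. ACM SPAA}, 2003.
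\bibitem{KS} P. Kolman and C. Scheideler, ``Improved bounds for the unsplittable flow problem,'' \emph{J. Algorithms}, vol. 61, 2006.
\bibitem{RT} P. Raghavan and C. D. Thompson, ``Randomized rounding: A technique for provably good algorithms and algorithmic proofs,'' \emph{Combinatorica}, vol. 7, 1987.
\bibitem{LMR} F. T. Leighton, B. M. Maggs, and S. B. Rao, ``Packet routing and job-shop scheduling in $O$(congestion + dilation) steps,'' \emph{Combinatorica}, vol. 14, 1994.
\bibitem{FK} Z. F\"uredi and J. Koml\'os, ``The eigenvalues of random symmetric matrices,'' \emph{Combinatorica}, vol. 1, 1981.
\bibitem{Al} N. Alon, ``Tools from higher algebra,'' in \emph{Handbook of Combinatorics}. Elsevier, 1995.
\bibitem{FLPR} M. Frigo, C. E. Leiserson, H. Prokop, and S. Ramachandran, ``Cache-oblivious algorithms,'' in \emph{Proc. IEEE FOCS}, 1999.
\bibitem{AST} A. Auslender, R. Shefi, and M. Teboulle, ``A moving balls approximation method for a class of smooth constrained minimization problems,'' \emph{SIAM J. Optim.}, vol. 20, 2010.
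\bibitem{BL} B. Bollob\'as and I. Leader, ``Edge-isoperimetric inequalities in the grid,'' \emph{Combinatorica}, vol. 11, 1991.
\bibitem{TV} R. E. Tarjan and U. Vishkin, ``An efficient parallel biconnectivity algorithm,'' \emph{SIAM J. Comput.}, vol. 14, 1985.
\end{thebibliography}

\end{document}
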